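# Rank-One Solutions of Separable Semidefinite Programs Under a Constant Load, With Applications to Optimal Downlink Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks when a separable semidefinite program (SDP) with many constraints has a solution whose blocks have rank at most one. The constraints are whitened at a feasible point, and their *load* is the largest eigenvalue of the sum of the squares of an orthonormal basis of their span. We prove that if the load is at most 1/40, then a rank-one point reproduces the objective and every constraint value exactly, whatever the number M of constraints. The previous criterion, due to Barvinok and Rudelson, requires a load of order 1/M, and a constant is the best possible order. Over the complex field, one arbitrary constraint per block may be projected out, provided the remaining load is at most 1/100. The right-hand sides may also depend continuously on the solution within a bounded range, at the price of a smaller threshold. With linear programming (LP), this yields beamformers that satisfy any number of lightly loaded individual shaping constraints for arbitrary channels, or any number of lightly loaded global shaping constraints when the worst-case noise rise is bounded. The proofs are topological: they establish existence, not a polynomial-time construction.**

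***Index Terms*—Downlink beamforming, Morse index, quadratic equations, rank-one solution, SDP relaxation.**

## I. Introduction

A base station with an antenna array can serve several co-channel users by assigning a beamforming vector to each of them. A standard design minimizes the transmit power under signal-to-interference-plus-noise ratio (SINR) targets and constraints on the beam patterns. This is a nonconvex separable quadratic program. Its SDP relaxation is convex, but a relaxed solution describes beamformers only if its blocks have rank one.

The classical guarantees count constraints. Bengtsson and Ottersten [2] treated SINR constraints alone, and Hammarwall *et al.* [3] added one indefinite shaping constraint per user. Huang and Palomar [4] adapted the rank bounds of [5], [6] and admitted two soft-shaping constraints. In [1], the starting point of this paper, they recovered beamformers from an LP. With the decomposition theorem of [7], this admits two indefinite constraints per user and any number of null constraints. A recent treatment of counting conditions is [8]. Without further assumptions the number two cannot be increased, so a theory for many constraints has to measure something other than their number.

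Barvinok and Rudelson [9] proposed such a measure. Let $B_1,\dots,B_M$, $M\ge3$, be orthonormal real symmetric $n\times n$ matrices. They proved by Fourier analysis that the equations $z^TB_iz=\operatorname{tr}B_i$ are solvable if

$$\lambda_{\max}(B_1^2+\dots+B_M^2)\le 10^{-6}/M. \tag{1}$$

We call the left-hand side the load. It is at least $M/n$, so (1) forces $M=O(\sqrt n)$. They asked whether their estimate is optimal, and whether, for random data, $M$ can be proportional to $n$.

The contributions of this paper are as follows.

i) The right-hand side of (1) can be replaced by the absolute constant $1/40$. This is optimal up to a constant factor and permits $M$ proportional to $n$.

ii) For complex separable programs, the objective and one arbitrary constraint in *every* block can be exempted, with threshold $1/100$ for the load that remains. Moreover, the covariance being matched may depend continuously on the solution. If its eigenvalues stay within a fixed range of ratio $\kappa$, the thresholds are divided by $\kappa^2$.

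iii) These results combine with the LP approach of [1] to remove the SINR constraints from the count. For individual shaping constraints, nothing is assumed about the channels. For global shaping constraints, we assume a bounded worst-case noise rise. Under moderate interference, and given a well-conditioned feasible point, we also bound the relaxation gap by the largest share of the shaping constraints that one user carries.

In contrast to rank reduction, the proof does not move through primal feasible points. It deforms a sphere of dual multipliers along the gradient of a nonconvex regularization of the Lagrangian. Three ingredients have precedents. Quadratic systems are studied through the inertia of their linear combinations in [10]. Degree theory turns a family of inequalities into exact equations in [11]. Low-dimensional sets are moved past critical points by means of Morse indices in [12]. The new step is a regularizer for which a constant load controls the index of every relevant critical point. Recent results on the Komlós problem [13], [14] are also dimension-free, but they bound errors in linear equations, and we do not use them.

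Section II formulates the beamforming problem, and Section III defines the load. Section IV contains the main theorem, which Section V applies to beamforming. Section VI summarizes the resulting conditions, and Section VII concludes. The main proofs are in the Appendix.

*Notation:* For Hermitian matrices, $A\bullet B=\operatorname{tr}(AB)$, and $A\succeq B$ means that $A-B$ is positive semidefinite. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Spans and dimensions of spaces of Hermitian matrices are taken over $\mathbb R$. Vector inequalities are entrywise, and $v(\cdot)$ is the optimal value of a problem.

## II. Problem Formulation

### A. System Model and Beam Pattern Constraints

We use the model of [1]. User $l\in\{1,\dots,L\}$ has a beamformer $w_l\in\mathbb C^K$. The channel from its base station to user $m$ has correlation matrix $R_{ml}\succeq0$. User $m$ has noise power $\sigma_m^2>0$ and SINR target $\rho_m>0$. Put

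$$A_{mm}=R_{mm},\qquad A_{ml}=-\rho_mR_{ml}\ \ (l\ne m),\qquad b_m=\rho_m\sigma_m^2. \tag{2}$$

Global shaping constraints are given by Hermitian matrices $T_{jl}$, and are called soft-shaping constraints when $T_{jl}\succeq0$. Individual shaping constraints are given by Hermitian matrices $D_{il}$.

### B. Optimal Beamforming Problem and SDP Relaxation

The optimal beamforming problem is

$$\text{(OBP)}\quad\begin{cases}\text{minimize}&\sum_l\|w_l\|^2\\ \text{subject to}&\sum_l w_l^HA_{ml}w_l\ge b_m,\quad m=1,\dots,L,\\ &\sum_l w_l^HT_{jl}w_l\le t_j,\quad j=1,\dots,J,\\ &w_l^HD_{il}w_l=0\ \text{ or }\ \ge0,\quad\forall i,l.\end{cases}$$

Its relaxation (SDR) replaces $w_lw_l^H$ by $X_l\succeq0$. We write $p(X)$ for the power at $X=(X_1,\dots,X_L)$.

Suppose that $X$ is feasible and $D_{il}$ is semidefinite. Then either the corresponding constraint is vacuous or $D_{il}X_l=0$. In both cases it holds at every $w_l\in\operatorname{Range}(X_l)$, as observed in [1].

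## III. Separable Semidefinite Programming and the Load of Its Constraints

For arbitrary Hermitian data, consider

$$\text{(P)}\quad\begin{cases}\text{minimize}&\sum_l C_l\bullet X_l\\ \text{subject to}&\sum_l A_{ml}\bullet X_l\trianglerighteq b_m,\quad m=1,\dots,M,\\ &F_l\bullet X_l\trianglerighteq c_l,\quad X_l\succeq0,\quad l=1,\dots,L,\end{cases}$$

where each $\trianglerighteq$ is one of $\ge,=,\le$. The first $M$ constraints are global and the next $L$ are individual. An absent individual constraint has $F_l=0$ and $c_l=0$.

If a space $\mathcal G$ of Hermitian $n\times n$ matrices has an orthonormal basis $B_1,\dots,B_r$, define

$$\operatorname{load}(\mathcal G)=\lambda_{\max}\Big(\sum_iB_i^2\Big).$$

The sum does not depend on the basis [9]. Its trace is $r$, so the load equals $r/n$ when the constraints are spread evenly over all directions. The property we need is that, for every matrix or vector $U$,

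$$\sum_i\|B_iU\|^2\le\operatorname{load}(\mathcal G)\,\|U\|^2. \tag{3}$$

Let $X$ be feasible for (P). Factor $X_l=V_lV_l^H$, where $V_l$ has full column rank $n_l$, and put $n=\sum_ln_l$. Zero blocks are omitted. A tuple $A=(A_1,\dots,A_L)$ is whitened to

$$\widehat A=\operatorname{diag}(V_1^HA_1V_1,\dots,V_L^HA_LV_L).$$

For $z=(z_1,\dots,z_L)\in\mathbb C^n$ and $w_l=V_lz_l$,

$$z^H\widehat Az=\sum_lw_l^HA_lw_l,\qquad\operatorname{tr}\widehat A=\sum_lA_l\bullet X_l. \tag{4}$$

An individual constraint gives a matrix $\widehat F_l$ supported on block $l$.

The *load at $X$* of a family of constraints is the load of the span of their whitened matrices. Their *reduced load relative to $F_1,\dots,F_L$* is the load of the orthogonal projection of this span onto $\{\widehat F_1,\dots,\widehat F_L\}^\perp$. Either quantity is computed by an orthogonalization and one eigenvalue computation.

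## IV. Rank-One Solutions From the Dual Perspective

Fix $\kappa\ge1$. We consider a space $\mathcal V$ of $n\times n$ matrices in one of three settings.

- **(S1)** The field is $\mathbb F=\mathbb C$, and $\mathcal V=\mathcal G+\operatorname{span}\{E_1,E_2\}$. All matrices are Hermitian, and $\operatorname{load}(\mathcal G)\le1/(40\kappa^2)$.
- **(S2)** The field is $\mathbb F=\mathbb R$, and $\mathcal V=\mathcal G+\operatorname{span}\{E_1\}$. All matrices are real symmetric, and $\operatorname{load}(\mathcal G)\le1/(40\kappa^2)$.
- **(S3)** The field is $\mathbb F=\mathbb C$, and $\mathcal V=\mathcal G+\operatorname{span}\{\widehat F_1,\dots,\widehat F_L,E_1\}$. All matrices are Hermitian and block diagonal with $L$ blocks. Each $\widehat F_l$ is supported on block $l$ and is orthogonal to $\mathcal G$, and $\operatorname{load}(\mathcal G)\le1/(100\kappa^2)$.

Nothing else is assumed about $E_1$, $E_2$, or the $\widehat F_l$.

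### A. Properties of a Regularized Lagrangian

An element $B\in\mathcal V$ is a combination of the constraints, that is, a dual multiplier. We study a function

$$f(B,z)=z^HBz-\theta\|z\|^2+\operatorname{tr}\varphi(B)-\delta\log(1+\|B\|^2) \tag{5}$$

on $\mathcal V\times\mathbb F^n$. The scalar function $\varphi$ is quadratic near zero and decreases linearly at both ends of the real line.

*Proposition 4.1:* Suppose that (S1), (S2), or (S3) holds, and that $q=\dim\mathcal V\ge1$. There are a smooth function $f$ of the form (5) and constants $c>0$ and $c'$ such that:

(i) $f(0,z)\le0$ for all $z$, and $f(B,0)>c$ on some sphere about the origin of $\mathcal V$;

(ii) if $f(B,z)>c'$, then $z^HBz>B\bullet\Theta$ whenever $I\preceq\Theta\preceq\kappa I$;

(iii) on $\{f\ge c\}$, outside some ball, $\frac{d}{dt}f(tB,z)\big|_{t=1}\ge1$;

(iv) at every critical point in $\{f\ge c\}$, the Hessian of $f$ has at least $q$ positive eigenvalues.

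*Proof:* See Appendix A. ■

Only (iv) uses the load. Suppose that $B$ has $N_+$ large positive eigenvalues at a critical point. Each of them supplies ascent directions in $z$. Stationarity under scaling of $B$ bounds both $\|z\|^2$ and the number of large negative eigenvalues by multiples of $N_+$. By (3), only $O(\operatorname{load}(\mathcal G)N_+)$ ascent directions are then lost in $\mathcal G$, for fixed $\kappa$. Gain and loss are both proportional to $N_+$, which is why neither $n$ nor $q$ enters the threshold.

The next lemma is a standard type of deformation result (cf. [12]). We prove the noncompact form that we need.

*Lemma 4.2:* Let $f:\mathbb R^d\to\mathbb R$ be smooth, let $Y$ be a linear vector field, and let $q\ge1$. Suppose that $\langle\nabla f,Y\rangle\ge1$ on $\{f\ge c\}$ outside some ball. Suppose also that the Hessian has at least $q$ positive eigenvalues at every critical point in $\{f\ge c\}$. Then, for every $c'$, each smooth map $\gamma:S^{q-1}\to\{f>c\}$ is homotopic within $\{f>c\}$ to a map into $\{f>c'\}$.

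*Proof:* See Appendix B. ■

### B. The Main Theorem

*Theorem 4.3:* Suppose that (S1), (S2), or (S3) holds. Let $\alpha>0$, and let $\Theta$ be a continuous map from $\mathbb F^n$ to the Hermitian matrices over $\mathbb F$, with $\alpha I\preceq\Theta(z)\preceq\kappa\alpha I$ for all $z$. Then there is $z\in\mathbb F^n$ such that

$$z^HBz=B\bullet\Theta(z)\qquad\text{for all }B\in\mathcal V. \tag{6}$$

*Proof:* See Appendix C. ■

Setting (S2) with $\Theta\equiv I$ and $\kappa=1$ replaces the bound in (1) by $1/40$. Taking $E_1=I$ makes the solution nonzero, so the homogeneous criterion [9, Th. 1.2] improves in the same way. For $M\le n$ independent matrices from the Gaussian orthogonal ensemble, the load is at most $(4+o(1))M/n$ with high probability [9, Sec. 1.4.2]. Thus $M\le n/200$ is admissible for large $n$.

Say that vectors $w_l\in\operatorname{Range}(X_l)$ *match* $X$ if the objective and every constraint function take the same values at $(w_lw_l^H)_l$ as at $X$.

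*Theorem 4.4:* Let $X$ be feasible for (P).

(i) If the load at $X$ of all the constraints is at most $1/40$, then some vectors match $X$. They can be chosen real if the data and $X$ are real.

(ii) If the reduced load at $X$ of the global constraints is at most $1/100$, then some complex vectors match $X$.

(iii) Under the hypothesis of (i), $X$ is a convex combination of points $(w_lw_l^H)_l$, with complex $w_l\in\operatorname{Range}(X_l)$, at each of which every constraint function has its value at $X$.

In particular, if an optimal $X$ satisfies the hypothesis of (i) or (ii), then (P) has an optimal solution whose blocks have rank at most one.

*Proof:* See Appendix D. ■

Part (iii) is a counterpart, for many matrices, of the two-matrix decomposition of [7].

### C. Solutions With a Given Rank Profile

Let $(P_1,\dots,P_L)$ be prescribed. Replace each data block $A_l$ by $I_{P_l}\otimes A_l$, and replace $X_l$ by $I_{P_l}\otimes X_l/P_l$. Matching vectors for the new program consist of pieces $w_{l1},\dots,w_{lP_l}$. The matrices $\sum_kw_{lk}w_{lk}^H$ then reproduce all values at $X$ and have ranks at most $P_l$. When all $P_l$ equal $P$, this substitution divides the load by $P$. Hence any positive integer $P\ge40\cdot\operatorname{load}$ suffices.

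### D. Limits of the Theorem

The threshold is optimal up to a constant factor. Let $\mathcal G$ consist of the matrices $S\otimes I_{d-1}$, with $S$ Hermitian of order $d$. Its load is $d/(d-1)$. A solution of (6) with $\Theta\equiv I$ would be a $d\times(d-1)$ matrix $Z$ with $ZZ^H=(d-1)I_d$, which is impossible. The real analogue has load $(d+1)/(2d-2)$. So $1/40$ cannot be raised above $1$ over $\mathbb C$, or above $1/2$ over $\mathbb R$.

Three individual constraints per block cannot be exempted. Let $L$ be odd and $X_l=I_2$. Impose $\|z_l\|^2=2$ and the two real equations $z_{l1}\overline{z_{l2}}=0$. The global constraint $\sum_l(|z_{l1}|^2-|z_{l2}|^2)=0$ has reduced load $1/(2L)$. However, it asks for an odd number of terms $\pm2$ to sum to zero.

## V. Beamforming With Many Shaping Constraints via Linear Programming

Theorem 4.4 applies to (SDR) directly, but then the SINR constraints contribute to the load. We now use the signs in (2) to remove them from the count.

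### A. Individual Shaping Constraints

*Theorem 5.1:* Suppose that $J=0$, and let $X$ be feasible for (SDR). Suppose that, for each $l$, the indefinite matrices among the $D_{il}$ have load at most $1/40$ at $X_l$. Then (OBP) has a feasible point of power at most $p(X)$.

*Proof:* See Appendix E. ■

The channels, the number of users, and the number of semidefinite constraints are unrestricted. If the indefinite constraints are evenly spread, user $l$ may have up to $\operatorname{rank}(X_l)/40$ of them.

### B. Global Shaping Constraints

Say that the *noise rise is at most $\nu$* if there are a nonnegative matrix $\Gamma=[g_{ml}]$ with zero diagonal and a positive vector $\bar s$ such that

$$\rho_mR_{ml}\preceq g_{ml}R_{ll}\ \ (m\ne l),\qquad b+\Gamma\bar s\le\bar s\le\nu b. \tag{7}$$

Whatever the beam directions, the interference plus noise is then at most $\nu$ times the noise when all SINR targets are met with equality.

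Let $X$ be feasible for (SDR), with all SINR constraints active. The matrix $[A_{ml}\bullet X_l]_{m,l}$ has nonpositive off-diagonal entries and positive row sums $b_m$. It is strictly diagonally dominant, hence invertible. Therefore every tuple $T=(T_l)$ determines a unique $y\in\mathbb R^L$ such that

$$Z_l(T):=T_l-\sum_my_mA_{ml}\quad\text{satisfies}\quad Z_l(T)\bullet X_l=0\quad\text{for all }l. \tag{8}$$

This is the closed-form LP step of [1], with $T$ in the role of the objective. Write $T_j=(T_{jl})_l$.

*Theorem 5.2:* Suppose that all $D_{il}$ are semidefinite and that (7) holds. Let $X$ be feasible for (SDR), with all SINR constraints active. Suppose that the reduced load at $X$ of $Z(T_1),\dots,Z(T_J)$, relative to $R_{11},\dots,R_{LL}$, is at most $1/(100\nu^4)$. Then (OBP) has a feasible point with exactly the same power, SINRs, and global shaping values as $X$.

*Proof:* See Appendix F. ■

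The solution-dependent right-hand side of Theorem 4.3 is what makes this possible: the signal power that a user needs depends on the beams chosen for the others.

### C. The Relaxation Gap

An optimal solution of low rank usually has a large load. We therefore move toward an interior point and bound the cost of doing so.

Suppose that $K\ge2$, that $R_{ll}\succ0$, and that there are no individual shaping constraints. Substitute $w_l=\sqrt{b_l}R_{ll}^{-1/2}w_l'$, and divide the $m$th SINR constraint by $b_m$. In these variables,

$$b_m=1,\qquad A_{mm}=I,\qquad A_{ml}=-Q_{ml}\preceq0\quad(l\ne m).$$

Put $Q_{ll}=0$. We call the interference *moderate* if every row and every column of $\Gamma=[\lambda_{\max}(Q_{ml})]$ sums to at most $1/2$.

Let $X^\circ$ be feasible with all SINR constraints active, and suppose that $X_l^\circ\succeq I/\beta$ in the new variables, where $\beta>0$. Form the tuples $Z(T_j)$ at $X^\circ$, and replace each block by its traceless part. Let $\mathcal U$ be the span of the resulting tuples, and let $U_i=(U_{il})_l$ be an orthonormal basis of $\mathcal U$. Define

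$$\tau=\max_l\sum_i\|U_{il}\|^2.$$

The $L$ sums add up to $\dim\mathcal U\le J$. Thus $\tau$ is the largest share of the constraints carried by one user, and $\tau\le J/L$ when the shares are equal.

*Theorem 5.3:* Under the assumptions of this subsection, suppose that the interference is moderate. Let $0<\varepsilon\le1$ satisfy $\varepsilon\ge160\beta K\sqrt\tau$. Then, for every $X^\star$ feasible for (SDR) with all SINR constraints active, (OBP) has a feasible point of power $(1-\varepsilon)p(X^\star)+\varepsilon p(X^\circ)$. In particular, if all $T_{jl}\succeq0$, then

$$0\le v(\mathrm{OBP})-v(\mathrm{SDR})\le\varepsilon\,\big(p(X^\circ)-v(\mathrm{SDR})\big). \tag{9}$$

*Proof:* See Appendix G. ■

For fixed $\beta$, $K$, and $\varepsilon$, the number of evenly shared constraints may be proportional to $L$. Gap estimates for separable problems go back to the Shapley–Folkman argument of [15]. That argument leaves some blocks convexified, and rounding them perturbs the constraints. Here the constraints hold exactly, including equalities written as pairs of inequalities.

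## VI. Summary of Conditions for Rank-One Solutions

Table I places the new conditions beside the earlier ones.

**TABLE I. Sufficient conditions for a rank-one solution**

| Problem | Condition | Reference |
|---|---|---|
| (OBP), $J=0$ | at most two indefinite constraints per user | [1], [4] |
| (OBP), $J=0$ | load at most $1/40$ for each user | Theorem 5.1 |
| (OBP), semidefinite $D_{il}$ | at most two soft-shaping constraints | [1], [4] |
| (OBP), semidefinite $D_{il}$ | active SINR constraints, noise rise at most $\nu$, reduced load of the $Z(T_j)$ at most $1/(100\nu^4)$ | Theorem 5.2 |
| $M$ real equations | load at most $10^{-6}/M$ | [9] |
| (P), real or complex | load at most $1/40$ | Theorem 4.4 |
| (P), complex | one arbitrary constraint per block, reduced load at most $1/100$ | Theorem 4.4 |

The counting conditions of [1], [4] give tightness for all solvable instances, together with efficient algorithms. The load conditions refer to a chosen feasible point. They certify a rank-one point that is at least as good, and they give tightness when the chosen point is optimal.

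## VII. Conclusion

A constant bound on the load guarantees exact rank-one solutions of a separable SDP, whatever the number of constraints and the sizes of the blocks. In the complex case the guarantee accommodates one arbitrary constraint per user and, under a bounded noise rise, the coupling caused by power control. The constants have not been optimized. We do not know whether the solutions can be found in polynomial time at a constant load, or whether two individual constraints per block can be exempted.

## Appendix

### A. Proof of Proposition 4.1

*Construction.* Let $a=1/\kappa$ in (S1) and (S2), and let $a=1/(5\kappa)$ in (S3). Define $\varphi_0$ by $\varphi_0(0)=0$ and

$$\varphi_0'(t)=\begin{cases}-1,&t\le-1,\\ t,&-1\le t\le a,\\ a-(1+\kappa/a)(t-a),&a\le t\le2a,\\ -\kappa,&t\ge2a.\end{cases}$$

Put $h_0(t)=\varphi_0(t)-t\varphi_0'(t)=-\int_0^tu\varphi_0''(u)\,du$. This function equals $-1/2$ for $t\le-1$ and $-t^2/2$ on $[-1,a]$. It increases on $[a,2a]$ to the value $a^2+3a\kappa/2$, and is constant afterwards.

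Let $0<\zeta<a/2$. Obtain $\varphi'$ by convolving $\varphi_0'$ with a smooth even probability density supported in $[-\zeta,\zeta]$, and set $\varphi(0)=0$. Then

$$\varphi(t)=t^2/2\ \text{ on }\ \mathcal I=[-1+\zeta,\,a-\zeta],\qquad\varphi''\ge-(1+\kappa/a)\ \text{ on }\mathbb R. \tag{10}$$

The difference $\varphi'-\varphi_0'$ is supported in $[-2,3]$ and tends uniformly to zero with $\zeta$. Hence $h(t)=\varphi(t)-t\varphi'(t)$ is bounded and tends uniformly to $h_0$. The value of $\zeta$ is fixed below.

In (5), take $\theta=a/2-\zeta$ and $\delta=a^2/200$, and let $c=2\delta$. The function $B\mapsto\operatorname{tr}\varphi(B)$ is smooth. By the Daleckii–Krein formula [16, Ch. V], its Hessian in an eigenbasis of $B$ is

$$\Delta\mapsto\sum_{j,k}\frac{\varphi'(\lambda_j)-\varphi'(\lambda_k)}{\lambda_j-\lambda_k}\,|\Delta_{jk}|^2, \tag{11}$$

where the quotient means $\varphi''(\lambda_j)$ if $\lambda_j=\lambda_k$.

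(i) We have $f(0,z)=-\theta\|z\|^2\le0$. If $\|B\|=a/2$, the spectrum of $B$ lies in $\mathcal I$, so $f(B,0)\ge a^2/8-\delta>c$.

(ii) Let $\psi(t)=\kappa t$ for $t\ge0$ and $\psi(t)=t$ for $t<0$. Then $\varphi+\psi$ is bounded. Put $c'=n\sup(\varphi+\psi)$, so that

$$f(B,z)\le z^HBz-\operatorname{tr}\psi(B)+c'.$$

Splitting $B$ into its positive and negative parts gives $B\bullet\Theta\le\operatorname{tr}\psi(B)$ for $I\preceq\Theta\preceq\kappa I$. This proves (ii).

(iii) Write $\dot f=\frac{d}{dt}f(tB,z)|_{t=1}$. Differentiation gives

$$\dot f=f+\theta\|z\|^2-\operatorname{tr}h(B)+\delta\log(1+\|B\|^2)-\frac{2\delta\|B\|^2}{1+\|B\|^2}.$$

On $\{f\ge2\delta\}$, therefore,

$$\dot f>\theta\|z\|^2-\operatorname{tr}h(B)+\delta\log(1+\|B\|^2). \tag{12}$$

Since $h$ is bounded, the right-hand side tends to infinity with $\|(B,z)\|$.

(iv) Let $(B,z)$ be a critical point with $f\ge c$. Let $N_+$ and $N_-$ count the eigenvalues of $B$ above and below $\mathcal I$, with multiplicity. Let $\Pi_+$ and $\Pi_-$ be the corresponding spectral projections, and put $\Pi=\Pi_++\Pi_-$.

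*Step 1: the size of the critical point.* Since $\dot f=0$, (12) gives $\theta\|z\|^2<\operatorname{tr}h(B)$. As $h\le0$ on $\mathcal I$,

$$(a/2-\zeta)\|z\|^2+\big(\tfrac12-o(1)\big)N_-<\big(a^2+3a\kappa/2+o(1)\big)N_+.$$

The terms $o(1)$ tend to zero with $\zeta$ and do not depend on $(B,z)$. We can thus fix $\zeta$ so small that every such critical point satisfies

$$N_+\ge1,\qquad a\|z\|^2+N_-\le1.01\,(3a\kappa+2a^2)\,N_+. \tag{13}$$

*Step 2: a lower bound on the Hessian.* Let $\mathcal Q(\Delta,v)$ be the Hessian form of $f$, and take $v\in\operatorname{Range}(\Pi_+)$. The first two terms of (5) contribute

$$2v^H(B-\theta I)v+4\Re(v^H\Delta z)\ \ge\ a\Big\|v+\frac2a\Pi_+\Delta z\Big\|^2-\frac4a\|\Pi_+\Delta z\|^2,$$

because the eigenvalues above $\mathcal I$ exceed $\theta+a/2$.

By (10), the quotient in (11) equals $1$ when both eigenvalues lie in $\mathcal I$, and it is always at least $-(1+\kappa/a)$. The third term of (5) therefore contributes at least $\|\Delta\|^2-2(2+\kappa/a)\|\Delta\Pi\|^2$. The logarithm contributes at least $-2\delta\|\Delta\|^2\ge-0.01\|\Delta\|^2$. Altogether,

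$$\mathcal Q(\Delta,v)\ge a\Big\|v+\frac2a\Pi_+\Delta z\Big\|^2+0.99\|\Delta\|^2-\mathcal E(\Delta), \tag{14}$$

where

$$\mathcal E(\Delta)=\frac4a\|\Pi_+\Delta z\|^2+\Big(4+\frac{2\kappa}a\Big)\|\Delta\Pi\|^2.$$

The restriction of $\mathcal E$ to $\mathcal G$ is a positive semidefinite quadratic form. Let $k$ be the number of its eigenvalues that are at least $0.99$. Bounding its trace by (3), we get

$$0.99\,k\le\operatorname{load}(\mathcal G)\Big[\frac4a\|z\|^2+\Big(4+\frac{2\kappa}a\Big)(N_++N_-)\Big]. \tag{15}$$

Let $\mathcal G'\subseteq\mathcal G$ be spanned by the remaining eigenvectors. It has codimension $k$ in $\mathcal G$. By (14), $\mathcal Q$ is positive definite on $\mathcal G'\times\operatorname{Range}(\Pi_+)$.

*Step 3: the count in (S1) and (S2).* Here (13) gives $a\|z\|^2+N_-\le5.05N_+$. By (15),

$$0.99\,k\le\frac{4a\|z\|^2+6N_-+6N_+}{40}\le\frac{6\cdot6.05}{40}N_+<0.91N_+.$$

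Hence $k\le N_+-1$. In (S2), $\mathcal Q$ is positive definite on a space of dimension

$$\dim\mathcal G-k+N_+\ge\dim\mathcal G+1\ge q.$$

In (S1), $\operatorname{Range}(\Pi_+)$ has real dimension $2N_+$. The dimension is then at least $\dim\mathcal G+N_++1\ge\dim\mathcal G+2\ge q$.

*Step 4: the count in (S3).* Now (13) gives $a\|z\|^2+N_-\le0.7N_+$, and (15) gives $0.99k\le a\|z\|^2+0.14(N_++N_-)$. Therefore

$$0.99(k+N_-)\le1.14\,(a\|z\|^2+N_-)+0.14N_+\le0.938N_+,$$

so $k+N_-\le N_+-1$.

The projection $\Pi$ is block diagonal and is nonzero on at most $N_++N_-$ blocks. Let $\mathcal F'$ be the span of the $\widehat F_l$ belonging to the other blocks. If $L'$ of the $\widehat F_l$ are nonzero, then $\dim\mathcal F'\ge L'-N_+-N_-$.

For $\Delta\in\mathcal G'$ and $\Delta'\in\mathcal F'$, we have $\mathcal E(\Delta+\Delta')=\mathcal E(\Delta)$ and $\|\Delta+\Delta'\|^2=\|\Delta\|^2+\|\Delta'\|^2$. By (14), $\mathcal Q$ is positive definite on $(\mathcal G'\oplus\mathcal F')\times\operatorname{Range}(\Pi_+)$. The real dimension of this space is at least

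$$(\dim\mathcal G-k)+(L'-N_+-N_-)+2N_+\ge\dim\mathcal G+L'+1\ge q.\qquad■$$

### B. Proof of Lemma 4.2

Choose $\omega>0$ with $f\circ\gamma>c+4\omega$. Choose $R$ so that $\langle\nabla f,Y\rangle\ge1$ on $\{f\ge c,\ \|x\|\ge R\}$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and compactly supported, with $\chi=1$ for $\|x\|\le R+1$.

By Sard's theorem, there are arbitrarily small vectors $e$ such that $-e$ is a regular value of $\nabla f$. Put

$$\tilde f(x)=f(x)+\chi(x)\langle e,x\rangle,\qquad\Omega=\{\tilde f\ge c+2\omega\}.$$

For small $e$ we have $|\tilde f-f|\le\omega$. Then $\Omega\subset\{f>c\}$, and the image of $\gamma$ lies in the interior of $\Omega$. For small $e$ we also have $\langle\nabla\tilde f,Y\rangle\ge1/2$ on $\Omega\cap\{\|x\|\ge R\}$.

The critical points of $\tilde f$ in $\Omega$ thus lie in $\|x\|<R$. They satisfy $\nabla f=-e$, and the Hessians of $f$ and $\tilde f$ agree there. They are nondegenerate, hence finite in number. For small $e$, the Hessian at each of them has at least $q$ positive eigenvalues. Otherwise a limit as $e\to0$ would be a critical point of $f$ that violates the hypothesis.

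Consider the vector field $W=\chi\nabla\tilde f+(1-\chi)Y$. It has linear growth, so its flow exists for all time. On $\Omega$, the derivative $\langle\nabla\tilde f,W\rangle$ is positive except at the critical points, and it is at least $1/2$ outside the support of $\chi$. In particular, $\Omega$ is forward invariant.

Suppose that $\tilde f$ stays bounded along a forward orbit in $\Omega$. The orbit spends a finite total time outside the support of $\chi$, so it is bounded. Its limit set is connected and invariant, and $\tilde f$ is constant on it. This set is therefore a single critical point.

Near that point $W=\nabla\tilde f$. By the stable manifold theorem, the points whose orbits converge to it form a countable union of smooth submanifolds of dimension at most $d-q$. Let $\Sigma$ be the union of these sets over the critical points in $\Omega$.

The differences $x-\gamma(u)$, with $x\in\Sigma$ and $u\in S^{q-1}$, are covered by countably many smooth images of manifolds of dimension at most $d-1$. They form a null set. So there is an arbitrarily small $e'$ for which $\gamma+e'$ misses $\Sigma$, and we may assume that $\gamma+te'$ stays in $\Omega$ for $0\le t\le1$.

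Along every orbit that starts on $\gamma+e'$, the function $\tilde f$ increases to infinity. By compactness of the sphere, it exceeds $c'+\omega$ on all these orbits at some common time. The translation followed by the flow is the required homotopy. ■

### C. Proof of Theorem 4.3

Replacing $\Theta(z)$ by $\Theta(\sqrt\alpha z)/\alpha$, we may assume that $\alpha=1$. We may also assume that $q=\dim\mathcal V\ge1$. Let $r(z)$ be the orthogonal projection of $zz^H-\Theta(z)$ onto $\mathcal V$. We must show that the continuous map $r$ has a zero.

Take $f$ from Proposition 4.1. Let $\gamma(u)=(u,0)$, where $u$ ranges over the sphere in part (i). By parts (iii) and (iv), Lemma 4.2 applies with $Y(B,z)=(B,0)$. It deforms $\gamma$, within $\{f>c\}$, to a map $u\mapsto(B(u),z(u))$ into $\{f>c'\}$.

By part (i), the first component never vanishes during this deformation. Hence $B(\cdot)$ is homotopic in $\mathcal V\setminus\{0\}$ to the inclusion of the sphere. By part (ii),

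$$B(u)\bullet r(z(u))>0\quad\text{for all }u.$$

The segment from $B(u)$ to $r(z(u))$ therefore misses the origin. So $r\circ z$ is also homotopic to the inclusion in $\mathcal V\setminus\{0\}$.

If $r$ had no zero, the maps $u\mapsto r(tz(u))$, $0\le t\le1$, would contract $r\circ z$ to a constant in $\mathcal V\setminus\{0\}$. This is impossible, because a sphere is not contractible. ■

### D. Proof of Theorem 4.4

We apply Theorem 4.3 with $\Theta\equiv I$ and $\kappa=1$, and use (4).

(i) Let $\mathcal G$ be the span of all whitened constraints, and let $E_1=\widehat C$. Use (S1) with $E_2=0$, or use (S2) in the real case.

(ii) Let $\mathcal G$ be the projected span that defines the reduced load, and let $E_1=\widehat C$. Setting (S3) holds. The space $\mathcal V$ contains every whitened global constraint, since each differs from its projection by a combination of the $\widehat F_l$.

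(iii) With $\mathcal G$ as in (i), consider the compact set

$$\mathcal S=\{z\in\mathbb C^n:\ \|z\|^2=n,\ \ z^HBz=\operatorname{tr}B\ \text{ for all }B\in\mathcal G\}.$$

For any Hermitian $E$, setting (S1) with $E_1=I$ and $E_2=E$ provides $z\in\mathcal S$ with $z^HEz=\operatorname{tr}E$. Thus no hyperplane strictly separates $I$ from the compact convex hull of $\{zz^H:z\in\mathcal S\}$. Consequently $I$ is a finite convex combination of such matrices. Take the $l$th diagonal block of this identity, and multiply by $V_l$ on the left and by $V_l^H$ on the right. ■

### E. Proof of Theorem 5.1

Put $b_m'=\sum_lA_{ml}\bullet X_l\ge b_m>0$. By (2), no $X_l$ is zero. Apply Theorem 4.4(iii) to each user separately. It writes $X_l$ as a convex combination of matrices $u_{lk}u_{lk}^H$, where each $u_{lk}\in\operatorname{Range}(X_l)$ satisfies the indefinite constraints of user $l$. By Section II-B, it satisfies the semidefinite ones too.

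Following [1], consider the LP

$$\min_{x\ge0}\ \sum_{l,k}x_{lk}\|u_{lk}\|^2\quad\text{subject to}\quad\sum_{l,k}x_{lk}\,u_{lk}^HA_{ml}u_{lk}=b_m',\quad m=1,\dots,L.$$

The weights of the decompositions are feasible and have value $p(X)$. The objective is nonnegative, so there is a basic optimal solution. It has at most $L$ positive entries.

By (2), equation $m$ forces $x_{mk}>0$ for some $k$. Each user $l$ therefore has exactly one positive entry $x_{lk}$. The vectors $w_l=\sqrt{x_{lk}}\,u_{lk}$ are feasible for (OBP), since the individual constraints are homogeneous. Their power is at most $p(X)$. ■

### F. Proof of Theorem 5.2

Put $s_l=R_{ll}\bullet X_l$. Since the SINR constraints are active, (7) gives $b\le s\le b+\Gamma s$. As $\Gamma\bar s<\bar s$, the spectral radius of $\Gamma$ is below one, and $(I-\Gamma)^{-1}$ is nonnegative. Hence

$$b\le s\le\bar s\le\nu b. \tag{16}$$

For $z\in\mathbb C^n$ and $w_l=V_lz_l$, define

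$$\Phi_m(z)=b_m+\rho_m\sum_{l\ne m}w_l^HR_{ml}w_l,\qquad\Theta(z)=\operatorname{diag}_l\Big(\frac{\min\{\Phi_l(z),\bar s_l\}}{s_l}\,I_{n_l}\Big).$$

The map $\Theta$ is continuous, and $\nu^{-1}I\preceq\Theta(z)\preceq\nu I$ by (16).

Let $T_0=(I,\dots,I)$ represent the power. Apply Theorem 4.3 in setting (S3), with $\kappa=\nu^2$, $F_l=R_{ll}$, and $E_1=\widehat{Z(T_0)}$. For $\mathcal G$, take the projected span in the hypothesis. Then $\mathcal V$ contains every $\widehat F_l$ and every $\widehat{Z(T_j)}$, $0\le j\le J$. Let $z$ satisfy (6).

Taking $B=\widehat F_l$, whose trace is $s_l$, gives

$$w_l^HR_{ll}w_l=\min\{\Phi_l(z),\bar s_l\}\le\bar s_l.$$

By (7), $\Phi(z)\le b+\Gamma\bar s\le\bar s$. The minimum therefore equals $\Phi_l(z)$, and all SINR constraints hold with equality.

By (8), every block of $\widehat{Z(T_j)}$ has zero trace. Since $\Theta(z)$ is a multiple of the identity on each block, (6) gives $\sum_lw_l^HZ_l(T_j)w_l=0$. With $y$ as in (8), it follows that

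$$\sum_lw_l^HT_{jl}w_l=y^Tb=\sum_lT_{jl}\bullet X_l,\qquad j=0,\dots,J.$$

The individual constraints hold because $w_l\in\operatorname{Range}(X_l)$. ■

### G. Proof of Theorem 5.3

We work in the normalized variables. The normalization does not change the noise rise or the reduced load in Theorem 5.2. Condition (7) holds with $\bar s=2b$ and $\nu=2$.

Put $X=(1-\varepsilon)X^\star+\varepsilon X^\circ$. This point is feasible with all SINR constraints active. By (16), $\operatorname{tr}X_l\le2$, so

$$(\varepsilon/\beta)I\preceq X_l\preceq2I. \tag{17}$$

By Theorem 5.2, it suffices to bound the reduced load at $X$ by $1/1600$.

*Comparison of the two LP steps.* Fix $T\in\operatorname{span}\{T_1,\dots,T_J\}$. Let $(Z,y)$ and $(Z^\circ,y^\circ)$ be given by (8) at $X$ and at $X^\circ$. Let $u_l$ and $u_l^\circ$ be the norms of the traceless parts of $Z_l$ and $Z_l^\circ$. With $d=y-y^\circ$,

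$$Z_l-Z_l^\circ=-d_lI+\sum_md_mQ_{ml}. \tag{18}$$

Put $Y_l=X_l/\operatorname{tr}X_l$ and $Y_l^\circ=X_l^\circ/\operatorname{tr}X_l^\circ$. The matrix $Y_l-Y_l^\circ$ is traceless and has norm at most $\sqrt2$. Hence

$$|Z_l^\circ\bullet Y_l|=|Z_l^\circ\bullet(Y_l-Y_l^\circ)|\le\sqrt2\,u_l^\circ.$$

Pairing (18) with $Y_l$ gives $|d|\le\sqrt2u^\circ+\Gamma^T|d|$, and so $|d|\le\sqrt2(I-\Gamma^T)^{-1}u^\circ$.

The traceless part of $Q_{ml}$ has norm at most $\|Q_{ml}-g_{ml}I/2\|\le g_{ml}\sqrt K/2$. Taking traceless parts in (18), we obtain

$$u\le\Xi u^\circ,\qquad\Xi=I+\sqrt{K/2}\;\Gamma^T(I-\Gamma^T)^{-1}.$$

Exchanging $X$ and $X^\circ$ gives $u^\circ\le\Xi u$. The matrix $\Xi$ is nonnegative, and its row and column sums are at most $1+\sqrt{K/2}\le\sqrt{2K}$. Its spectral norm is therefore at most $\sqrt{2K}$. Together with the Cauchy–Schwarz inequality, this yields

$$\|u^\circ\|^2\le2K\|u\|^2,\qquad u_l^2\le\sqrt{2K}\sum_k\Xi_{lk}(u_k^\circ)^2. \tag{19}$$

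*The reduced load.* Let $N$ be the projection of $\widehat Z$ onto $\{\widehat F_1,\dots,\widehat F_L\}^\perp$, where $F_l=I$. Its blocks are $N_l=V_l^H(Z_l-\xi_lI)V_l$, with $\xi_l\in\mathbb R$ chosen to minimize the norm. By (17),

$$(\varepsilon/\beta)\,u_l\le\|N_l\|\le2u_l. \tag{20}$$

Let $\mathcal G$ be the space of all such $N$. By (19) and (20), sending the blockwise traceless part of $Z^\circ$ to $N$ defines a linear bijection $\mathcal N:\mathcal U\to\mathcal G$. Its singular values are at least $\varepsilon/(\beta\sqrt{2K})$.

The number $\tau$ does not depend on the orthonormal basis of $\mathcal U$, so we may take the $U_i$ to be right singular vectors of $\mathcal N$. Their normalized images form an orthonormal basis of $\mathcal G$. Bounding the largest eigenvalue of each block by its trace, and using (19) and (20) again, we get

$$\operatorname{load}(\mathcal G)\le\frac{2K\beta^2}{\varepsilon^2}\max_l\sum_i\|\mathcal N(U_i)_l\|^2\le\frac{2K\beta^2}{\varepsilon^2}\cdot8K\tau\le\frac1{1600}.$$

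This proves the first assertion.

Finally, suppose that all $T_{jl}\succeq0$. Problem (SDR) is feasible and has compact sublevel sets, so it has an optimal solution $X^\star$. If the SINR constraint of some user had slack there, scaling down that user's block would preserve feasibility and reduce the power. All SINR constraints are thus active at $X^\star$, and (9) follows. ■

## References

[1] Y. Huang and D. P. Palomar, "A dual perspective on separable semidefinite programming with applications to optimal downlink beamforming," *IEEE Trans. Signal Process.*, vol. 58, no. 8, 2010.

[2] M. Bengtsson and B. Ottersten, "Optimal and suboptimal transmit beamforming," in *Handbook of Antennas in Wireless Communications*, L. C. Godara, Ed. Boca Raton, FL: CRC, 2001, ch. 18.

[3] D. Hammarwall, M. Bengtsson, and B. Ottersten, "On downlink beamforming with indefinite shaping constraints," *IEEE Trans. Signal Process.*, vol. 54, pp. 3566–3580, 2006.

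[4] Y. Huang and D. P. Palomar, "Rank-constrained separable semidefinite programming with applications to optimal beamforming," *IEEE Trans. Signal Process.*, vol. 58, pp. 664–678, 2010.

[5] A. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete Comput. Geom.*, vol. 13, pp. 189–202, 1995.

[6] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, pp. 339–358, 1998.

[7] Y. Huang and S. Zhang, "Complex matrix decomposition and quadratic programming," *Math. Oper. Res.*, vol. 32, pp. 758–768, 2007.

[8] M. Kojima, S. Kim, and N. Arima, "Separable QCQPs and their exact SDP relaxations," arXiv:2604.02968, 2026.

[9] A. Barvinok and M. Rudelson, "When a system of real quadratic equations has a solution," *Adv. Math.*, vol. 403, 2022; arXiv:2106.08119.

[10] A. Agrachev and A. Lerario, "Systems of quadratic inequalities," *Proc. London Math. Soc.*, vol. 105, pp. 622–660, 2012.

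[11] A. Bondarenko, D. Radchenko, and M. Viazovska, "Optimal asymptotic bounds for spherical designs," *Ann. of Math.*, vol. 178, pp. 443–452, 2013.

[12] A. C. Lazer and S. Solimini, "Nontrivial solutions of operator equations and Morse indices of critical points of min-max type," *Nonlinear Anal.*, vol. 12, pp. 761–775, 1988.

[13] N. Guillen and V. A. Kobzar, "The Komlós conjecture for complex discrepancy," arXiv:2609.15071, 2026.

[14] S. R. Karingula and S. Lovett, "An elementary proof of the Komlós conjecture," arXiv:2609.20979, 2026.

[15] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, pp. 225–245, 1976.

[16] R. Bhatia, *Matrix Analysis*. New York: Springer, 1997.
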